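\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Price of Not Knowing the Mirror Map\\ in Nonconvex and Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a norm or adaptive matrices in which a nonconvex objective is smooth, mirror descent makes the dual norm of the gradient at most $\epsilon$ in $O(\Delta/\epsilon^2)$ steps, where $\Delta$ is the initial gap. We determine the cost of not being given this geometry, when only bounds $\rho_l\le\rho_u$ on its scaling are known. Let $\chi=\rho_u/\rho_l$. We propose a deterministic matrix-free method that uses $O(\chi^{3/4}\log(2\chi)(1+\Delta/\epsilon^2))$ values and gradients and returns a point that is $\epsilon$-stationary in every such geometry at once. We prove that the factor $\chi^{3/4}$ is necessary in high dimension when $\Delta/\epsilon^2\gtrsim\sqrt\chi$. The lower bound covers all deterministic methods with an exact oracle, and all randomized methods with bounded queries and an oracle of any fixed finite precision. Both bounds carry over, for small $\epsilon$ and up to logarithms and a lower-level condition factor, to unregularized deterministic bilevel problems whose lower level is Polyak-{\L}ojasiewicz (PL) with a nondegenerate minimizer. Finally, in dimension $d$ and with an exact oracle, a randomized method replaces $\chi^{3/4}$ by $\tilde O(d^{3/4})$, at an additive cost polynomial in $d$, $\chi$ and logarithms. It returns a list that contains such a stationary point.
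\end{abstract}

\section{Introduction}
Hyperparameter tuning and meta learning lead to bilevel problems of the form
\begin{align}
&\min_{x\in\R^d}\ F(x)=f(x,y^*(x)), &&\mbox{(Upper-Level)}\label{eq:P}\\
&\mbox{s.t. }\ y^*(x)=\arg\min_{y\in\R^p}g(x,y), &&\mbox{(Lower-Level)}\nonumber
\end{align}
where $F$ is nonconvex and $g(x,\cdot)$ is possibly nonconvex but satisfies the PL condition. Hyper-gradient methods were first analyzed for strongly convex lower levels \cite{GW} and later for PL lower levels \cite{Huang23a,XLC,CXZ}. Huang \cite{Huang23} added adaptive mirror descent. His AdaPAG method accepts arbitrary adaptive matrices, with a lower spectral bound at the upper level and two-sided bounds $\rho_lI\preceq B_t\preceq\rho_uI$ at the lower level, and keeps an $O(1/T)$ rate. This shows that adaptive matrices can be tolerated. It does not show that they help, since the bound gets worse as $\rho_u/\rho_l$ grows.

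The possible gain is easy to describe. If $F$ is $1$-smooth in the norm of each matrix $A_t$, the steps $x_{t+1}=x_t-A_t^{-1}\nabla F(x_t)$ satisfy
\begin{align}\label{eq:bench}
\sum_t\|\nabla F(x_t)\|_{A_t^{-1}}^2\le2\Delta .
\end{align}
Steepest descent in any norm in which $F$ is $1$-smooth satisfies the same bound in the dual norm. If these geometries lie between $\rho_lI$ and $\rho_uI$, the analysis of plain gradient descent gives this guarantee only after losing a factor $\chi=\rho_u/\rho_l$. We call such a factor the \emph{price} of a method. The difficulty is that the good geometry is not known.

Guarantees against an unknown geometry have mostly been proved under convexity. Multidimensional backtracking \cite{KPSH} matches the best fixed diagonal preconditioner up to a factor $\sqrt{2d}$, and its authors note that their cuts need convexity. Online scaled gradient methods \cite{GCYU} match the best fixed preconditioner asymptotically on strongly convex problems, and \cite{Radiant} adapts to several given norms on convex problems. For stochastic nonconvex problems, \cite{HS} reduces the choice of a preconditioner to static regret minimization. To our knowledge, none of these works determines the price of an unknown norm, or of an unknown sequence of adaptive matrices, for a nonconvex objective. This leaves the following question.

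\begin{center}\begin{tcolorbox}
\textbf{How close can a method come to the best mirror map, or the best sequence of adaptive matrices, without knowing it and without convexity?}
\end{tcolorbox}\end{center}

\begin{table}[t]
\centering
\caption{Queries needed to make the dual norm of $\nabla F$ at most $\epsilon$, for $\Delta\ge\epsilon^2$. The third row is obtained by combining the smooth Goldstein-stationarity bound of \cite{CMO} with Lemma~\ref{lem:norm}. The scope of the last two rows is given in the theorems.}
\resizebox{\textwidth}{!}{\begin{tabular}{c|c|c|c}\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{Geometry given?}&\textbf{Complexity}\\\hline\hline
Mirror descent&\eqref{eq:bench}&yes&$O(\Delta/\epsilon^2)$\\
Gradient descent&\cite{Nes}&no&$O(\chi\Delta/\epsilon^2)$\\
Optimistic online conversion&\cite{CMO}&no&$O(\chi^{5/6}\Delta/\epsilon^2)$\\\hline
LSAG&Theorem~\ref{th:up}&no&$O(\chi^{3/4}\log(2\chi)\,\Delta/\epsilon^2)$\\
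Lower bound, high dimension&Theorem~\ref{th:low}&no&$\Omega(\chi^{3/4}\Delta/\epsilon^2)$\\
AdaLSAG&Theorem~\ref{th:dim}&no&$\tilde O(d^{3/4}\Delta/\epsilon^2+\mathrm{poly}(d,\chi))$\\\hline
\end{tabular}}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item[1)] We propose a line-search averaged gradient (LSAG) method with price $O(\chi^{3/4}\log(2\chi))$. It stores a few vectors, tolerates oracle errors, and certifies one output for all admissible geometries.
\item[2)] We prove that the exponent $3/4$ is optimal in high dimension when $\Delta/\epsilon^2\gtrsim\sqrt\chi$, already against one fixed matrix. The bound applies to every deterministic first-order rule for generating adaptive matrices, and to randomized methods with bounded queries and finite-precision oracles.
\item[3)] We transfer both bounds to Problem~\eqref{eq:P} under the lower-level assumptions of \cite{Huang23}, for small $\epsilon$.
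\item[4)] We propose an adaptive version, AdaLSAG, which uses an exact oracle for $F$. After a polynomial additive cost its price is $\tilde O(d^{3/4})$ against every admissible norm, whatever $\chi$ is.
\end{itemize}

Several tools are borrowed. Using a line search to control the angle between a new gradient and the sum of earlier ones is Nemirovski's idea \cite{Nem}; see also \cite{NGGD}. Epochs that either descend or produce a small average of nearby gradients appear in \cite{Gold,CMO,LL}. Our lower bound uses zero-chains and rotations \cite{CDHS1,CDHS2}, a gating device in the style of \cite{Arj}, and smooth interpolation \cite{ALM,DS}. Its main new step is to double the dimension, so that the good geometry points along directions that the oracle never reveals. Cutting planes over preconditioners come from \cite{KPSH}. We obtain cuts without convexity from a dimension-free form of the classical logarithmic bound on the Hessian in terms of the Laplacian.

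\subsection*{Notations}
$\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_A^2=v^TAv$, and $\langle X,Y\rangle=\tr(XY)$ for symmetric matrices. $Q^\dagger$ is the pseudoinverse, and $\Pi_\delta$ is the projection onto the centered ball of radius $\delta$. A query returns a value and a gradient. The letters $c,C$ denote positive absolute constants that may change between lines, and $\tilde O$ hides logarithms. With $\xi\sim N(0,I)$, we write $P_t\varphi(w)=\E\varphi(w+\sqrt t\xi)$. We bound gradient norms by $\epsilon$, whereas \cite{Huang23} bounds their squares.

\section{Preliminaries}
\subsection{Assumptions}
Rescaling $x$, we take $\rho_u=1$ and $\rho_l=1/\chi$. The number $\chi\ge1$ is known.

\begin{definition}
A norm $\|\cdot\|_\bullet$ with dual $\|\cdot\|_*$ is \emph{admissible} for $F$ if, for all $v,x,x'$,
\[
\chi^{-1/2}\|v\|\le\|v\|_\bullet\le\|v\|,\qquad\|\nabla F(x)-\nabla F(x')\|_*\le\|x-x'\|_\bullet .
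\]
A point $x$ is \emph{universally $\epsilon$-stationary} if $\|\nabla F(x)\|_*\le\epsilon$ for every admissible norm.
\end{definition}

A universally stationary point meets the criterion in \eqref{eq:bench} for every admissible adaptive matrix, however that matrix is chosen.

\begin{assumption}\label{as:F}
$F$ is differentiable, has at least one admissible norm, and $F(x_0)-\inf F\le\Delta$.
\end{assumption}

The next two assumptions follow \cite{Huang23} and are used only in Theorem~\ref{th:bi}.

\begin{assumption}\label{as:PL}
For all $x,y$ we have $\|\nabla_yg(x,y)\|^2\ge2\mu(g(x,y)-\min_{y'}g(x,y'))$. At every minimizer $y$ of $g(x,\cdot)$ we have $\nabla^2_{yy}g(x,y)\succeq\mu I$.
\end{assumption}

\begin{assumption}\label{as:sm}
$\nabla f$ is $L_f$-Lipschitz, and $\|\nabla_yf\|\le C_{fy}$ at lower-level minimizers. Moreover, $\|\nabla^2_{yy}g\|\le L_g$, $\|\nabla^2_{xy}g\|\le C_{gxy}$, and both of these Hessian blocks are $L_{gg}$-Lipschitz. We put $\kappa=L_g/\mu$.
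\end{assumption}

\subsection{Useful Lemmas}
\begin{lemma}\label{lem:norm}
Under Assumption~\ref{as:F}, $\nabla F$ is $1$-Lipschitz. If $\|z_k-x\|\le r$ for $0\le k<K$, then every admissible norm satisfies
\[
\|\nabla F(x)\|_*\le r+\sqrt\chi\,\Big\|\frac1K\sum_k\nabla F(z_k)\Big\|.
\]
\end{lemma}
\begin{proof}
By duality, $\|v\|\le\|v\|_*\le\sqrt\chi\|v\|$. Also $\|\nabla F(x)-\nabla F(z)\|_*\le\|x-z\|$. Both claims follow.
\end{proof}

The next lemma is the extension formula of \cite{ALM}. We include the proof because we also need a lower bound on the extension.

\begin{lemma}\label{lem:ext}
Let $\varphi$ and $G$ be a function and a vector field on a subset of a Euclidean space. Suppose that on this subset
\[
|\varphi(z')-\varphi(z)-\langle G(z),z'-z\rangle|\le\tfrac L2\|z'-z\|^2,\qquad\|G(z')-G(z)\|\le L\|z'-z\|,
\]
and $\varphi-\|G\|^2/(8L)\ge-B$. Then $\varphi$ has an extension $\tilde\varphi\ge-B$ to the whole space whose gradient is $4L$-Lipschitz and equals $G$ on the subset.
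\end{lemma}
\begin{proof}
Put $U_z^\pm(x)=\varphi(z)+\langle G(z),x-z\rangle\pm2L\|x-z\|^2$. The minimum of $U_z^+-U_{z'}^-$ equals
\[
\varphi(z)-\varphi(z')+\tfrac12\langle G(z)+G(z'),z'-z\rangle+L\|z-z'\|^2-\frac{\|G(z)-G(z')\|^2}{16L}\ \ge\ 0 .
\]
Let $\Gamma$ be the convex envelope of $\inf_zU_z^++2L\|\cdot\|^2$, and let $\tilde\varphi=\Gamma-2L\|\cdot\|^2$. Since $U_z^-+2L\|\cdot\|^2$ is affine, $U_z^-\le\tilde\varphi\le U_z^+$, which gives the interpolation. The inequality $\Gamma(x+v)+\Gamma(x-v)\le2\Gamma(x)+8L\|v\|^2$ survives both the infimum and the convex envelope. So $\Gamma$ is convex and $8L$-smooth, and $\tilde\varphi$ is $4L$-smooth. Finally $U_z^+\ge-B$ and $2L\|\cdot\|^2-B$ is convex, so $\tilde\varphi\ge-B$.
\end{proof}

\section{Line-Search Averaged Gradient Algorithms}
\subsection{The LSAG Algorithm}
By Lemma~\ref{lem:norm}, it suffices to find gradients within distance $O(\epsilon)$ of a point whose average has norm $O(\epsilon/\sqrt\chi)$. Algorithm~\ref{alg:1} tries to build such an average. Its line search keeps each new gradient from pointing along the current sum, so the sum of $K$ gradients grows only like the square root of the decrease achieved. Oracle values are stored and reused within a line search.

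\begin{algorithm}[h]
\caption{One epoch of LSAG on a function $\varphi$}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$ and $\delta\ge\eta>0$. Set $K=\lceil\sqrt{\delta/\eta}\rceil$, $s_0=0$, $E=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $t_k=0$ and $z_k=z_k'=x_k$.
\IF{$s_k\ne0$}
\STATE Put $e=s_k/\|s_k\|$ and $\psi(t)=\varphi(x_k-te)+\eta t/8$.
\STATE If $\psi(\delta)<\psi(0)$, \textbf{return} (\textsc{progress}, $x_k-\delta e$).
\STATE Start from $[a,b]=[0,\delta]$. While $b-a>\eta/8$, take the midpoint $t$; set $a=t$ if $\psi(t)<\psi(a)$, and $b=t$ otherwise.
\STATE Set $t_k=a$, $z_k=x_k-ae$, $z_k'=x_k-be$.
\ENDIF
\STATE $w_k=\Pi_\delta[\nabla\varphi(z_k)]$, \ $s_{k+1}=s_k+w_k$, \ $x_{k+1}=z_k-w_k$.
\STATE $E\leftarrow E+\eta t_k/8+\|w_k\|^2/4$. If $E\ge\eta\delta/16$, \textbf{return} (\textsc{progress}, $x_{k+1}$).
\ENDFOR
\STATE \textbf{return} (\textsc{stall}, $x_0$).
\end{algorithmic}
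\end{algorithm}

LSAG runs epochs on $F$ with $\delta=\epsilon/4$ and $\eta=\delta/\sqrt\chi$, each from the point returned by the previous one. It outputs the first point at which an epoch stalls.

\subsection{The AdaLSAG Algorithm}
AdaLSAG runs the same epochs in a learned metric. Replacing $F$ by $F(\epsilon\,\cdot)/\epsilon^2$, assume $\epsilon=1$. For a failure probability $\beta\in(0,1)$ and large absolute constants $C_0,C_1$, put
\[
\Lambda=\big(2d\chi(1+\Delta)/\beta\big)^{C_0},\quad\ell=\log\Lambda,\quad L=C_1\ell,\quad\delta=\frac1{20L},\quad\eta=\frac\delta{\sqrt d}.
\]
Let $\mathcal K=\{M:I/(4d)\preceq M\preceq2\chi I\}$.

A \emph{search} is the central-cut ellipsoid method \cite{GLS} on symmetric matrices with the Frobenius norm, started from a ball containing $\mathcal K$. Centers outside $\mathcal K$ are cut off without queries. A \emph{cut with $H$} at the center $M$ keeps $\{X:\langle X,H\rangle\le\langle M,H\rangle\}$. The search is \emph{exhausted} when its volume falls below that of a ball of radius $1/(8d)$, or when $H=0$. This happens within $O(d^4\log(2d\chi))$ cuts.

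Cuts come from the routine $\textsc{Test}(M,z,z')$. Put $\varphi(w)=F(z+M^{1/2}w)$ and $v=M^{-1/2}(z'-z)$. The routine repeats the following $\lceil3\ell(20d\chi\ell)^2\rceil$ times.
\begin{itemize}
\item Draw $t$ log-uniformly from $[\Lambda^{-6},\Lambda^4]$, $\tau$ uniformly from $[0,1]$, and $\xi\sim N(0,I)$.
\item Compute a symmetric estimate $\hat H$ of $\nabla^2P_{t/2}\varphi(\tau v+\sqrt{t/2}\,\xi)$ with Frobenius error at most $(100d^2\chi)^{-1}$.
\item If $|\tr\hat H|\ge3$, return $H=\pm M^{-1/2}\hat HM^{-1/2}$, with the sign that makes $\langle M,H\rangle\ge3$.
\end{itemize}
If nothing is returned, the test \emph{passes}.

\begin{algorithm}[h]
\caption{AdaLSAG}\label{alg:2}
\begin{algorithmic}[1]
\STATE Set $x=x_0$, start an outer search, and start an empty list.
\WHILE{the outer search, with center $M$, is not exhausted}
\STATE Run Algorithm~\ref{alg:1} on $F(x+M^{1/2}\,\cdot)/L$ from $0$. Map its points back to the original coordinates.
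\STATE If the returned point lowers $F$ by at least $L\eta\delta/32$, move $x$ there and go to line 2.
\STATE Add $x$ to the list. Run $\textsc{Test}(M,z_k,z_k')$ and $\textsc{Test}(M,z_k,x_{k+1})$ for all completed $k$. If one returns $H$, cut the outer search with $H$ and go to line 2.
\STATE Put $\bar w=\frac1K\sum_k\nabla F(z_k)$ and $q=\bar w-\nabla F(x)$. Start a new inner search.
\WHILE{the inner search, with center $M'$, is not exhausted}
\STATE If $q^TM'q<1/16$, cut the inner search with $-qq^T$ and go to line 7.
\STATE Run $\textsc{Test}((M+M')/2,x,z_k)$ for $k=0,1,\dots$ until one returns $H$. Abort if none does.
\STATE If $\langle M,H\rangle\ge3$, cut the outer search with $H$ and go to line 2. Otherwise cut the inner search with $H$.
\ENDWHILE
\STATE Cut the outer search with $-\bar w\bar w^T$.
\ENDWHILE
\STATE \textbf{Output:} the list.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
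The proofs are in the Appendix.

\subsection{Convergence Analysis of LSAG}
\begin{lemma}\label{lem:epoch}
Let $\vartheta=\eta^2/2000$. Suppose the oracle errors in Algorithm~\ref{alg:1} are at most $\vartheta$ for values and $\eta/40$ for gradients. Suppose also that
\begin{align}\label{eq:tay}
\varphi(z')\le\varphi(z)+\langle\nabla\varphi(z),z'-z\rangle+\tfrac12\|z'-z\|^2+\vartheta
\end{align}
for the pairs $(z,z')=(z_k,z_k')$ and $(z_k,x_{k+1})$. If the epoch reports progress, $\varphi$ has decreased by at least $\eta\delta/32$. If it stalls, then $\|z_k-x_0\|\le2\delta$ for all $k$, and $\|\frac1K\sum_k\nabla\varphi(z_k)\|\le2\eta$.
\end{lemma}

\begin{theorem}\label{th:up}
Under Assumption~\ref{as:F}, LSAG returns a universally $\epsilon$-stationary point after
\[
O\Big(\chi^{3/4}\log(2\chi)\Big(1+\frac\Delta{\epsilon^2}\Big)\Big)
\]
queries. This remains true with arbitrary oracle errors of at most $\epsilon^2/(32000\chi)$ in values and $\epsilon/(160\sqrt\chi)$ in gradients.
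\end{theorem}

\begin{corollary}\label{cor:PL}
Suppose in addition that $\|\nabla F\|_*^2\ge(2/\kappa_\bullet)(F-\inf F)$ for some admissible norm, and that $\kappa_\bullet\ge1$ and $\Delta$ are known. With an exact oracle, restarted LSAG reaches a gap of $2^{-j}\Delta$ in $O(j\kappa_\bullet\chi^{3/4}\log(2\chi))$ queries. The minimizer need not be unique.
\end{corollary}

\begin{remark}
If $F$ is smooth in the $\ell_\infty$ norm, then $\chi=d$. So a rotation-invariant method attains the $\ell_1$ guarantee of sign descent at price $\tilde O(d^{3/4})$. For $r\times r$ matrix variables and the spectral norm, the price is $\tilde O(r^{3/4})$.
\end{remark}

\subsection{A Matching Lower Bound}
Call $(F,A)$ an \emph{instance} if $\|\cdot\|_A$ is admissible for $F$ and $F(0)-\inf F\le\Delta$. In particular $\chi^{-1}I\preceq A\preceq I$. The algorithm knows $\chi$, $\Delta$ and $\epsilon$, but not $A$.

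\begin{theorem}\label{th:low}
There are absolute constants $c,C>0$ such that the following holds whenever $\chi\ge400$, $\Delta\ge C\sqrt\chi\,\epsilon^2$ and $T\le c\chi^{3/4}\Delta/\epsilon^2$.
\begin{itemize}
\item[(i)] Let $d\ge C\chi^{3/4}\Delta/\epsilon^2$. For every deterministic algorithm making $T$ exact queries, there is an instance on which its output satisfies $\|\nabla F(\hat x)\|_{A^{-1}}>\epsilon$.
\item[(ii)] Fix any $\vartheta,D>0$ and let $d$ be large enough. Consider any randomized algorithm making $T$ queries, whose queries and output have norm at most $D$. There are an instance and an oracle with errors at most $\vartheta$ for which $\|\nabla F(\hat x)\|_{A^{-1}}>\epsilon$ with probability at least $0.9$.
\end{itemize}
\end{theorem}

\begin{remark}
LSAG is deterministic, tolerates errors, and stays in a ball whose radius does not depend on $d$. It is therefore optimal in both models, up to the factor $\log(2\chi)$. The exponent has a simple reading: lowering $F$ by $\epsilon^2$ may take $\chi^{1/2}$ small advances, and each advance may take $\chi^{1/4}$ queries. The hard matrix $A$ is not diagonal.
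\end{remark}

\subsection{Complexity of the Bilevel Problem}
Here an oracle call returns values and gradients of $f$ and $g$, or a product of $\nabla^2_{yy}g$ or $\nabla^2_{xy}g$ with a vector.

\begin{theorem}\label{th:bi}
Let Assumptions~\ref{as:F}--\ref{as:sm} hold with known constants, and let $\epsilon\le\mu^2/(4C_{gxy}L_{gg})$. A universally $\epsilon$-stationary point of Problem~\eqref{eq:P} can be found with
\[
\tilde O\Big(\sqrt\kappa\,\chi^{3/4}\Big(1+\frac\Delta{\epsilon^2}\Big)+\kappa\Big)
\]
oracle calls. The logarithms involve $\chi$, $1/\epsilon$, the problem constants and the initial lower-level gap. Conversely, both parts of Theorem~\ref{th:low} hold for Problem~\eqref{eq:P}, already with $\kappa=1$.
\end{theorem}

\subsection{Convergence Analysis of AdaLSAG}
The hard instances have a dimension that grows with $\Delta/\epsilon^2$. When $d$ is fixed and the run is long, part of the geometry can be learned.

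\begin{theorem}\label{th:dim}
Let Assumption~\ref{as:F} hold, with $\Delta$ known and an exact oracle for $F$. Put $\ell=\Theta(\log(2d\chi(1+\Delta/\epsilon^2)/\beta))$. With probability at least $1-\beta$, AdaLSAG makes
\[
O\Big(d^{3/4}\log(2d)\,\ell\,\frac\Delta{\epsilon^2}\Big)+\mathrm{poly}(d,\chi,\ell)
\]
queries and returns $O(d^4\log(2d\chi))$ points, one of which is universally $\epsilon$-stationary.
\end{theorem}

\begin{remark}
The leading term depends on $\chi$ only logarithmically. Even if the John ellipsoid of the unknown norm were given, the usual analysis of preconditioned gradient descent would lose a factor $d$. For any norm specified afterwards, the best point in the list can be selected by evaluating gradients. The additive term is a large polynomial, and we do not claim that $d^{3/4}$ is optimal.
\end{remark}

\section{Conclusions}
We showed that, in high dimension, the price of an unknown mirror map or of unknown adaptive matrices is $\chi^{3/4}$ up to one logarithm, for deterministic methods and for randomized methods with bounded finite-precision queries. The same dependence on $\chi$ holds for nonconvex-PL bilevel problems with a nondegenerate lower-level minimizer. We did not treat stochastic gradients or the nonsmooth regularizer allowed in \cite{Huang23}. A lower bound for randomized methods with an exact oracle, and the best exponent of $d$ in Theorem~\ref{th:dim}, remain open.

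{\small
\begin{thebibliography}{99}
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{ALM} D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 2018.
\bibitem{CDHS1} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{CDHS2} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.}, 2021.
\bibitem{CXZ} L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. \emph{COLT}, 2024.
\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
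\bibitem{DS} Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{GCYU} W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. arXiv:2411.01803.
\bibitem{GW} S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.
\bibitem{Gold} A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 1977.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HS} H. Hu, D. Simchi-Levi. Optimizing the preconditioner: a black-box online-to-nonconvex conversion with static regret minimization oracles. arXiv:2607.17607.
\bibitem{Huang23a} F. Huang. On momentum-based gradient methods for bilevel optimization with nonconvex lower-level. arXiv, 2023.
\bibitem{Huang23} F. Huang. Adaptive mirror descent bilevel optimization. arXiv, November 2023.
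\bibitem{KNS} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{KW} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{KPSH} F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. \emph{NeurIPS}, 2023.
\bibitem{LL} H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{JMLR}, 2023.
\bibitem{Nem} A. Nemirovski. Orth-method for smooth convex optimization. \emph{Izv. AN SSSR, Tekhn. Kibernet.}, 1982.
\bibitem{Nes} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{NGGD} Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.}, 2021.
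\bibitem{Radiant} The radiant dissent of gradient descent methods. arXiv:2612.12891.
\bibitem{XLC} Q. Xiao, S. Lu, T. Chen. A generalized alternating method for bilevel learning under the Polyak-{\L}ojasiewicz condition. \emph{NeurIPS}, 2023.
\end{thebibliography}}

\appendix
\section{Appendix}
\subsection{Convergence Analysis of LSAG}
\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
The bisection keeps $\psi(a)\le\psi(0)$ and $\psi(a)\le\psi(b)$ for the stored values. It ends with $\eta/16<b-a\le\eta/8$. The first invariant gives
\[
\varphi(z_k)\le\varphi(x_k)-\eta t_k/8+2\vartheta .
\]
The second invariant and \eqref{eq:tay} give
\begin{align}\label{eq:angle}
\langle\nabla\varphi(z_k),e\rangle\le\frac\eta8+\frac{b-a}2+\frac{3\vartheta}{b-a}\le\frac{3\eta}{16}+0.024\,\eta .
\end{align}
Let $\hat w$ be the gradient returned at $z_k$. Since $\langle\hat w,w_k\rangle\ge\|w_k\|^2$, inequality \eqref{eq:tay} yields
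\[
\varphi(x_{k+1})\le\varphi(z_k)-\tfrac12\|w_k\|^2+\tfrac\eta{40}\|w_k\|+\vartheta\le\varphi(z_k)-\tfrac14\|w_k\|^2+\tfrac{\eta^2}{1600}+\vartheta .
\]
Each iteration thus lowers $\varphi$ by its increment of $E$, up to an error of $\eta^2/400$. Since $K\le2\sqrt{\delta/\eta}$, the errors total at most $\eta\delta/200$. The exit at line 6 gains $\eta\delta/8$ before errors, and the exit at line 11 gains $\eta\delta/16$. This proves the first claim.

If the epoch stalls, then $\sum t_k<\delta/2$ and $S:=\sum\|w_k\|^2<\eta\delta/4$. In particular, no projection was active. Also $\sum\|w_k\|\le\sqrt{KS}\le\delta$, so $\|z_k-x_0\|\le2\delta$. By \eqref{eq:angle}, $\langle w_k,s_k\rangle\le\eta\|s_k\|/4$, and hence
\[
\|s_{k+1}\|^2\le\|s_k\|^2+\tfrac\eta2\|s_k\|+\|w_k\|^2 .
\]
For $\sigma=\max_k\|s_k\|$ this gives $\sigma^2\le K\eta\sigma/2+S$. Therefore $\sigma\le K\eta/2+\sqrt S\le K\eta$. Adding the gradient errors finishes the proof.
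\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up} and Corollary~\ref{cor:PL}]
By Lemma~\ref{lem:norm}, inequality \eqref{eq:tay} holds for all pairs. So there are at most $1+32\Delta/(\eta\delta)=1+512\sqrt\chi\Delta/\epsilon^2$ epochs, each with $O(\chi^{1/4}\log(2\chi))$ queries. At a stall, Lemmas~\ref{lem:norm} and \ref{lem:epoch} give $\|\nabla F\|_*\le2\delta+2\eta\sqrt\chi=\epsilon$.

For the corollary, suppose the gap is at most $\Delta'$ and run LSAG with $\epsilon^2=\Delta'/\kappa_\bullet$. By the PL inequality, the output has gap at most $\Delta'/2$. Repeat $j$ times.
\end{proof}

\subsection{Proof of the Lower Bound}
Put $m=\lfloor(\chi/25)^{1/4}\rfloor\ge2$ and $k=m^2$, and let $J\ge k$ be an integer. We build a chain $\varphi_0$ on $\R^N$, where $N=J(km+1)$. The coordinates form $J$ consecutive \emph{stages}. Stage $i$ consists of $k$ consecutive \emph{blocks} of $m$ coordinates, followed by one \emph{gate} coordinate $c_i$. The first and last coordinates of its $j$th block are called $a_{ij}$ and $b_{ij}$.

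\paragraph{The quadratic part.}
Let $\omega\in\R^m$ have $\omega_1=\omega_m=1$ and all other entries $m^{-1/2}$, so that $\|\omega\|^2\le3$. For a block $u$, define
\[
\mathfrak q(u)=\frac1{4m}\sum_{l=1}^{m-1}\Big(\frac{u_l}{\omega_l}-\frac{u_{l+1}}{\omega_{l+1}}\Big)^2 .
\]
Let $z^TQz$ be the sum of $\mathfrak q$ over all blocks of $z$. Then $0\preceq Q\preceq I$. The kernel of $Q$ is spanned by the gates and by one copy of $\omega$ per block; let $\Pi$ be the projection onto it.

By Cauchy--Schwarz, $(u_l/\omega_l-u_1)^2\le4k\,\mathfrak q(u)$ for each $l$. For $u\perp\omega$ it follows that $\|u\|^2\le\|u-u_1\omega\|^2\le12k\,\mathfrak q(u)$. Thus
\begin{align}\label{eq:Q}
Q^\dagger\preceq12kI,\qquad\sum_{i,j}(a_{ij}-b_{ij})^2\le4k\,z^TQz .
\end{align}
Put $W=Q^\dagger+k^2\Pi$, so that $I\preceq W\preceq12k^2I$.

\paragraph{The nonconvex part.}
Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $\lambda=8\|S'\|_\infty$ and $R=2\lambda+20m$. For $r\ge1$, define
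\[
\Psi_r(t)=\int_0^tS(2|u|-1)S(r+1-|u|)\,du,\qquad\Phi(t)=\int_0^tS(2-|u|)\,du,\qquad\theta(t)=S(|t|/\lambda-1).
\]
These functions have the following properties.
\begin{itemize}
\item $0\le\Psi_r'\le1$ and $|\Psi_r|\le r+1$. Also $\Psi_r'=0$ near $0$, and $\Psi_r'(t)=1$ for $1\le|t|\le r$.
\item $0\le\Phi'\le1$ and $|\Phi|\le2$. Also $\Phi'=1$ on $[-1,1]$.
\item $|\theta'|\le1/8$. Also $\theta=0$ near $0$, and $\theta(t)=1$ for $|t|\ge2\lambda$.
\end{itemize}
With the convention $\theta(b_{i0})=1$, the potential of stage $i$ is
\[
B_i=\sum_{j=1}^k\Big[\Psi_R(b_{ij})-\Psi_R(a_{ij})-\Psi_{2\lambda}(b_{ij})-\Phi(a_{ij})\theta(b_{i,j-1})\Big]-\Phi(c_i)\theta(b_{ik}).
\]
Let $\varrho=C_2k$, with a large absolute constant $C_2$ fixed below. Define
\[
\sigma_i=S(2-|c_i|/\varrho),\qquad p_i=\sum_{l\le i}\sigma_l^2,\qquad\pi_i=S(1-p_{i-1})-S(1-p_i),
\]
where $p_0=0$. Then $\pi_i\ge0$ and $\sum_i\pi_i\le1$. Finally, set
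\[
\psi=\sum_{i=1}^J\pi_iB_i-\sum_{i=1}^J\Psi_{2\varrho}(c_i),\qquad\varphi_0(z)=\tfrac12z^TQz+\frac{\psi(z)}k .
\]

\begin{lemma}\label{lem:chain}
For a suitable $C_2$, the following hold.
\begin{itemize}
\item[(a)] If $z$ is supported on the first $t-1$ coordinates, then $\nabla\varphi_0(z)$ is supported on the first $t$.
\item[(b)] $\|\nabla\varphi_0(z)-\nabla\varphi_0(z')\|_W\le C\|z-z'\|$.
\item[(c)] $\varphi_0(0)=0$, $\ \varphi_0(z)\ge\frac12z^TQz-CJ$, and $\|\nabla\varphi_0(z)\|_W^2\le2z^TQz+CJ$.
\item[(d)] If $c_J=0$, then $\|\nabla\varphi_0(z)\|_W\ge1/3$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that, for every unit vector $v$,
\begin{align}\label{eq:pi}
\sum_i|\partial_v\pi_i|\le C_3/\varrho,\qquad\sum_i|\partial_v^2\pi_i|\le C_3/\varrho^2,
\end{align}
where $C_3$ depends only on $S$. Write $\pi_i=\sigma_i^2\int_0^1S'(1-p_{i-1}-\tau\sigma_i^2)\,d\tau$. Only indices with $p_{i-1}<1$ contribute to $\pi_i$ or its derivatives. They form an initial segment on which $\sum\sigma_i^2\le2$. On that segment, $\sum|\partial_v\sigma_i^2|\le C/\varrho$ by Cauchy--Schwarz, and $\sum|\partial_v^2\sigma_i^2|\le C/\varrho^2$. The argument of $S'$ obeys the same derivative bounds, so the product rule gives \eqref{eq:pi}. We choose $C_2=\max\{1,2C_3(2\lambda+24)\}$.

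(a) Consider a coordinate that vanishes together with its predecessor and all later coordinates. Since $Q$ is tridiagonal, it contributes nothing to this partial derivative. The derivatives of $\Psi_r$, $\theta$ and $\sigma_i$ vanish at $0$. The remaining terms involve $\Phi'$. They carry the factor $\theta$ of the predecessor, which is zero, except at $a_{i1}$ with $i\ge2$. There $c_{i-1}=0$, so $p_{i-1}\ge1$ and $\pi_i=0$.

(b), (c) We have $|B_i|\le Ckm$ and $\|\nabla B_i\|\le C\sqrt k$. Also $\|\nabla^2B_i\|\le C$, because each row of this Hessian has a bounded number of bounded entries. With \eqref{eq:pi} and $J\ge k$, this gives
\[
|\psi|\le CkJ,\qquad\|\nabla\psi\|^2\le C(k+J)\le CJ,\qquad\|\nabla^2\psi\|\le C .
\]
Now use $\|Qv\|_W^2=v^TQv\le\|v\|^2$ and $W\preceq12k^2I$.

(d) We have
\[
\|\nabla\varphi_0\|_W^2=\|Qz+\nabla\psi/k\|_{Q^\dagger}^2+\|\Pi\nabla\psi\|^2 .
\]
The part of $\nabla\psi$ in the block coordinates has squared norm at most $6k$, since $|\partial B_i/\partial a_{ij}|\le2$ and $|\partial B_i/\partial b_{ij}|\le5/4$. By \eqref{eq:Q}, $\|\nabla\psi/k\|_{Q^\dagger}\le\sqrt{72}$. So if $z^TQz>100$, the first term is at least $1$.

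Assume now that $z^TQz\le100$. By \eqref{eq:Q}, $|a_{ij}-b_{ij}|\le20m$ and $\sum_j|a_{ij}-b_{ij}|\le20k$. Hence $|B_i|\le(2\lambda+24)k$ for all $i$. Let $i$ be the first index with $|c_i|<2\varrho$; it exists because $c_J=0$. There are three cases.
\begin{itemize}
\item \emph{$|c_i|\ge1$.} Here $\Psi_{2\varrho}'(c_i)=1$, and the term in $\Phi'(c_i)$ has the same sign. By \eqref{eq:pi} and the choice of $C_2$, the derivatives of the weights contribute at most $1/2$. So $\partial\psi/\partial c_i\le-1/2$.
\item \emph{$|c_i|<1$, and $|b_{ij}|\ge2\lambda$ for all $j$.} Here $\pi_i=1$ and all other weights vanish, also after a small change of $c_i$. So $\partial\psi/\partial c_i\le-\Phi'(c_i)\theta(b_{ik})=-1$.
\item \emph{$|c_i|<1$, and $j$ is the first index with $|b_{ij}|<2\lambda$.} Again $\pi_i=1$. Moreover $\theta(b_{i,j-1})=1$, $|a_{ij}|\le R$, and $\Psi_R'(b_{ij})=\Psi_{2\lambda}'(b_{ij})$. The derivative of $\psi$ along this block's copy of $\omega$ is therefore at most $-\Psi_R'(a_{ij})-\Phi'(a_{ij})+1/4\le-3/4$.
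\end{itemize}
Since $\|\omega\|\le\sqrt3$, each case gives $\|\Pi\nabla\psi\|\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\emph{Doubling the dimension.} The function $\varphi_0$ need not be smooth in the metric $W^{-1}$, because (b) has the Euclidean norm on its right side. We repair this with $N$ additional coordinates. Define
\[
A_0^{-1}=\begin{pmatrix}I+W&W\\W&I+W\end{pmatrix},\qquad\mbox{so that}\quad I\preceq A_0^{-1}\preceq25k^2I\preceq\chi I .
\]
The vectors $(v,-v)$ are eigenvectors with eigenvalue $1$. Hence
\[
\|(v,0)\|_{A_0}^2\ge\tfrac12\|v\|^2,\qquad\|v\|_W^2\le\|(v,0)\|_{A_0^{-1}}^2\le2\|v\|_W^2 .
\]
On $\R^N\times\{0\}$, prescribe the value $\varphi_0(z)$ and the gradient $(\nabla\varphi_0(z),0)$. By (b), (c) and $W\succeq I$, these data satisfy Lemma~\ref{lem:ext} for the inner product of $A_0$, with a large absolute constant $L$ and $B=CJ$. We obtain an extension $\tilde\varphi\ge-CJ$ that is $4L$-smooth in $\|\cdot\|_{A_0}$.

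Put $\alpha=24L\epsilon$ and $F_0(x)=\alpha^2\tilde\varphi(x/\alpha)/(4L)$. Then $\|\cdot\|_{A_0}$ is admissible for $F_0$, and $F_0(0)-\inf F_0\le C_4\epsilon^2J$ for an absolute constant $C_4$. Take $J=\lfloor\Delta/(C_4\epsilon^2)\rfloor$, which is at least $k$ by hypothesis. Then $N=\Theta(\chi^{3/4}\Delta/\epsilon^2)$, and $T+1\le N$ for small $c$. By (a) and (d), for every $t\le N$,
\begin{align}\label{eq:key}
\operatorname{supp}x\subseteq\{1,\dots,t-1\}\ \Longrightarrow\ \operatorname{supp}\nabla F_0(x)\subseteq\{1,\dots,t\}\ \mbox{ and }\ \|\nabla F_0(x)\|_{A_0^{-1}}\ge2\epsilon .
\end{align}

For a matrix $U$ with orthonormal columns $u_1,\dots,u_{2N}\in\R^d$, put $F(x)=F_0(U^Tx)$ and $A=UA_0U^T+I-UU^T$. This is an instance, and $\|\nabla F(x)\|_{A^{-1}}=\|\nabla F_0(U^Tx)\|_{A_0^{-1}}$. We regard the output as query number $T+1$.

\emph{Part (i).} Let $d\ge3N$. After query $x_t$, choose $u_t$ orthogonal to $x_1,\dots,x_t$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all queries. Then $U^Tx_t$ is supported on the first $t-1$ coordinates. By \eqref{eq:key}, the answer to query $t$ depends only on $u_1,\dots,u_t$. So the construction is consistent, and \eqref{eq:key} applies to the output.

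\emph{Part (ii).} Draw $U$ uniformly at random. Consider the ideal process that answers query $t$ with the value and gradient at $x_t'=\sum_{l<t}\langle u_l,x_t\rangle u_l$. By \eqref{eq:key}, $x_t$ is then a function of the random seed and $u_1,\dots,u_{t-1}$. Given these, each later column is uniform on the unit sphere of their orthogonal complement. Hence
\[
\E\|U^T(x_t-x_t')\|^2\le\frac{2ND^2}{d-N}.
\]
Fix $\vartheta'=\frac12\min\{1,\epsilon,\vartheta/(1+D+\sqrt{2\Delta})\}$. For large $d$, all $T+1$ of these distances are at most $\vartheta'$ with probability at least $0.9$.

The actual oracle gives the ideal answer when the distance is at most $\vartheta'$, and the exact answer otherwise. Since $\nabla F_0$ is $1$-Lipschitz and $\|\nabla F_0(0)\|\le\sqrt{2\Delta}$, its errors are at most $\vartheta$. On the event above the two processes agree, and the output has dual gradient norm at least $2\epsilon-\vartheta'>\epsilon$. By averaging, some fixed $U$ has the required property.
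\end{proof}

\subsection{Proof of Theorem~\ref{th:bi}}
By the PL inequality, every gradient-flow trajectory of $g(x,\cdot)$ converges to a minimizer \cite{KNS}. The minimizers are nondegenerate, so their basins are open and disjoint. Since $\R^p$ is connected, there is exactly one minimizer. By the implicit function theorem, $y^*$ is $(C_{gxy}/\mu)$-Lipschitz, and
\[
\nabla F(x)=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\qquad\mbox{at }(x,y^*(x)).
\]
Let $r=\mu/(2L_{gg})$. Within distance $r$ of $y^*(x)$, we have $\nabla^2_{yy}g\succeq\mu I/2$.

Suppose $\|\hat y-y^*(x)\|\le\vartheta'\le r/4$, and the linear system in the formula is solved at $\hat y$ to accuracy $\vartheta'$. By Assumption~\ref{as:sm}, the resulting value and hyper-gradient have errors at most $\vartheta'$ times a polynomial in the problem constants and $1/\mu$. So we can meet the tolerances of Theorem~\ref{th:up} with $\log(1/\vartheta')=\tilde O(1)$.

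At the first query of LSAG, gradient descent finds such a $\hat y$ in $\tilde O(\kappa)$ calls, by the PL inequality and quadratic growth \cite{KNS}. Consecutive queries of LSAG are at most $2\delta=\epsilon/2$ apart. By the bound on $\epsilon$, the minimizer moves by at most $r/4$ between them. The ball of radius $r/2$ around the previous $\hat y$ therefore contains the new minimizer, and $g(x,\cdot)$ is $\mu/2$-strongly convex on it. Projected accelerated gradient descent on this ball finds the next $\hat y$ in $\tilde O(\sqrt\kappa)$ calls \cite{Nes}. The same method solves the linear system in $\tilde O(\sqrt\kappa)$ calls. Theorem~\ref{th:up} now gives the upper bound.

For the converse, take $g(x,y)=\|y\|^2/2$ and $f(x,y)=F(x)$, with $F$ from Theorem~\ref{th:low}. Assumptions~\ref{as:F}--\ref{as:sm} hold with $\kappa=1$, and each bilevel oracle call is simulated by one query to $F$.\qed

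\subsection{Convergence Analysis of AdaLSAG}
Recall that $\epsilon=1$. Define
\[
\mathcal U=\big\{u:\ \|u\|^2\le\chi,\ \ |\langle\nabla F(x+tu)-\nabla F(x),u\rangle|\le|t|\ \mbox{ for all }x,t\big\}.
\]
Let $\mathcal M=\operatorname{conv}\{uu^T:u\in\mathcal U\}$ and $\mathcal N(w)=\max_{u\in\mathcal U}\langle w,u\rangle$. The set $\mathcal U$ is compact and symmetric. It contains the Euclidean unit ball and the unit ball of every admissible norm. So $I/d\in\mathcal M$, and $\mathcal N$ is a norm that dominates every admissible dual norm.

Let $M_*$ maximize the determinant over $\mathcal M$. As in \cite{KW}, first-order optimality gives $u^TM_*^{-1}u\le d$ for all $u\in\mathcal U$. Hence
\begin{align}\label{eq:john}
\mathcal N(w)^2\le d\,w^TM_*w\qquad\mbox{for all }w .
\end{align}

\begin{lemma}\label{lem:test}
Let $M\in\mathcal K$, $r=\|z'-z\|_{M^{-1}}\le1$, and $F(z)-\inf F\le\Lambda$. Then $\textsc{Test}(M,z,z')$ can be run with $\mathrm{poly}(d,\chi,\ell)$ queries so that, with probability at least $1-\Lambda^{-2}$, the following hold.
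\begin{itemize}
\item[(a)] If it returns $H$, then $\langle X,H\rangle\le2$ for every $X$ within Frobenius distance $1/(8d)$ of $\mathcal M$.
\item[(b)] If it passes, then $\|\nabla F(z')-\nabla F(z)\|_M\le Lr+2\Lambda^{-2}$ and
\[
|F(z')-F(z)-\langle\nabla F(z),z'-z\rangle|\le Lr^2/2+3\Lambda^{-2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
The gradient of $\varphi$ is $2\chi$-Lipschitz, and Gaussian integration by parts gives
\[
\nabla^2P_t\varphi(w)=t^{-1/2}\,\E\big[(\nabla\varphi(w+\sqrt t\xi)-\nabla\varphi(w))\xi^T\big].
\]
The entries of the random matrix, including the factor $t^{-1/2}$, have second moments at most $C\chi^2d^2$. Entrywise median-of-means therefore attains the required accuracy with $\mathrm{poly}(d,\chi,\ell)$ queries and failure probability $\Lambda^{-4}$ per estimate. Assume that all estimates are accurate.

(a) Up to sign, $H$ is within Frobenius distance $1/(25d\chi)$ of the Hessian $H_0$ of a Gaussian smoothing of $F$. Smoothing preserves the inequality that defines $\mathcal U$. Thus $|\langle X,H_0\rangle|\le1$ on $\mathcal M$, and $\|H_0\|_F\le\sqrt d$. Since $\|X\|_F\le\chi$ on $\mathcal M$, the claim follows.

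(b) Put $t_0=\Lambda^{-6}$, $t_1=\Lambda^4$ and $h(w,t)=\tr\nabla^2P_t\varphi(w)$, so that $|h|\le2d\chi$. Define
\[
\nu(\tau,t)^2=\E\,h\big(\tau v+\sqrt{t/2}\,\xi,\ t/2\big)^2 .
\]
Suppose one draw of the test has $|h|>4$ with probability greater than $(20d\chi\ell)^{-2}$. Then the test returns a matrix with probability at least $1-\Lambda^{-3}$. So we may assume the opposite. Since $\log(t_1/t_0)=10\ell$, Cauchy--Schwarz gives
\begin{align}\label{eq:nu}
\nu\le4+\nu_1,\qquad\int_0^1\!\!\int_{t_0}^{t_1}\nu_1(\tau,t)\,\frac{dt}t\,d\tau\le1,
\end{align}
where $\nu_1\ge0$ collects the contribution of the event $|h|>4$.

We have $h(\cdot,t)=P_{t/2}h(\cdot,t/2)$. For a unit vector $e$, this implies
\[
\partial_e^2h(\tau v,t)=\frac2t\,\E\Big[h\big(\tau v+\sqrt{t/2}\,\xi,\ t/2\big)\big(\langle e,\xi\rangle^2-1\big)\Big].
\]
Therefore $|h(\tau v,t)|\le\nu(\tau,t)$ and $\|\nabla^2h(\tau v,t)\|\le3\nu(\tau,t)/t$, with no dependence on $d$. The heat equation gives
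\begin{align}\label{eq:heat}
P_{t_0}\varphi=P_{t_1}\varphi-\frac12\int_{t_0}^{t_1}h(\cdot,t)\,dt .
\end{align}
By \eqref{eq:nu}, the norm of the Hessian of the integral at $\tau v$, averaged over $\tau$, is at most $C\ell$.

For the other term, let $Y_\tau=(\varphi(\tau v+\sqrt{t_1}\xi)-\inf\varphi)/t_1\ge0$. Smoothness gives $\varphi(\tau v)-\inf\varphi\le4\Lambda$ and $(\E Y_\tau^2)^{1/2}\le C\Lambda$. By \eqref{eq:nu} and \eqref{eq:heat}, $\int_0^1\E Y_\tau\,d\tau\le C$. Splitting at $\langle e,\xi\rangle^2=20\ell$ and using Cauchy--Schwarz on the Gaussian tail, we get
\[
|\partial_e^2P_{t_1}\varphi(\tau v)|=\big|\E[Y_\tau(\langle e,\xi\rangle^2-1)]\big|\le20\ell\,\E Y_\tau+1 .
\]
Hence $\int_0^1\|\nabla^2P_{t_0}\varphi(\tau v)\|\,d\tau\le C\ell\le L/2$, for large $C_1$. Finally, $\varphi$ and $P_{t_0}\varphi$ differ by at most $\Lambda^{-2}$, both in value and in gradient. Integrating along the segment proves (b).
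\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}]
Each visit to line 5 ends with a cut of the outer search. This bounds the length of the list and shows that there are $\mathrm{poly}(d,\ell)$ tests. Every tested point $z$ is within distance $2K\delta\sqrt{2\chi}$ of the current $x$. So $F(z)-\inf F\le2\Delta+\|z-x\|^2\le\Lambda$. For large $C_0$, the conclusions of Lemma~\ref{lem:test} hold for all tests with probability at least $1-\beta$. We work on this event.

\emph{Line 6 is reached only after a stall.} If all tests in line 5 pass, then \eqref{eq:tay} holds for the epoch, because $3\Lambda^{-2}\le\eta^2/2000$. The epoch did not achieve the required decrease, so by Lemma~\ref{lem:epoch} it stalled, and
\begin{align}\label{eq:stall}
\|z_k-x\|_{M^{-1}}\le2\delta,\qquad\bar w^TM\bar w\le(2L\eta)^2=\frac1{100d}.
\end{align}

\emph{Line 9 does not abort.} Put $\bar M=(M+M')/2\succeq M/2$, so that $\|z_k-x\|_{\bar M^{-1}}\le2\sqrt2\,\delta$. If all tests in line 9 passed, Lemma~\ref{lem:test}(b) would give $\|q\|_{\bar M}\le3L\delta$. Then $q^TM'q\le18L^2\delta^2<1/16$, which line 8 excludes. So some test returns $H$ with $\langle M+M',H\rangle\ge6$. The center that is cut in line 10 therefore has inner product at least $3$ with $H$.

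\emph{At line 12 we have $\mathcal N(q)\le1/2$.} Suppose instead that $\langle q,u\rangle>1/2$ for some $u\in\mathcal U$. Consider the ball of radius $1/(8d)$ around $(uu^T+I/d)/2\in\mathcal M$. It lies in $\mathcal K$, and its elements satisfy $X\succeq uu^T/2$, so $q^TXq>1/8$. It thus survives the cuts in line 8. By Lemma~\ref{lem:test}(a), it also survives those in line 10. Hence the inner search cannot be exhausted, a contradiction.

\emph{The list contains a stationary point.} Suppose that every listed point has $\mathcal N(\nabla F(x))>1$. Then $\mathcal N(\bar w)>1/2$ whenever line 12 is reached. Consider the ball of radius $1/(8d)$ around $(M_*+I/d)/2\in\mathcal M$. It lies in $\mathcal K$, and it survives the cuts in lines 5 and 10 by Lemma~\ref{lem:test}(a). Its elements satisfy $X\succeq M_*/2$. So \eqref{eq:john} and \eqref{eq:stall} give
\[
\bar w^TX\bar w>\frac1{8d}>\bar w^TM\bar w,
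\]
and the ball also survives line 12. Hence the outer search is never exhausted.

On the other hand, each successful epoch lowers $F$ by $L\eta\delta/32=1/(12800L\sqrt d)$, and every other epoch leads to a cut. So the search is eventually exhausted, a contradiction. Some listed point therefore has $\mathcal N(\nabla F(x))\le1$, and it is universally stationary.

\emph{Query count.} There are $O(\ell\sqrt d\,\Delta)$ successful epochs, each with $O(d^{1/4}\log(2d))$ queries. The other epochs and all tests cost $\mathrm{poly}(d,\chi,\ell)$ in total. Undoing the normalization replaces $\Delta$ by $\Delta/\epsilon^2$.
\end{proof}

\end{document}
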